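# Convex Bilevel Optimization with Lipschitz-Stable Latent Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma, Yuan, Zeng and Zhang solve convex bilevel problems by rebuilding the lower-level solution set from one approximate lower-level solution. If that solution has error $\delta$, their output has error $O(\sqrt\delta)$, provided that the lower-level regularizer is polyhedral and the upper-level objective is Lipschitz with quadratic growth. This paper obtains error $O(\delta)$ from the same approximate solution, for all semialgebraic convex regularizers and objectives. No polyhedrality, Lipschitz continuity, growth condition or uniqueness is required. The new scheme takes $O(\log(1/\delta))$ proximal steps, each of which may itself have error $\delta$. A non-effective variant covers every o-minimal structure with a countable language, and hence logistic, Poisson and entropy terms. We prove that the order $\delta$ is optimal, that the exponent $1/2$ cannot be improved for general convex objectives, and that the countability assumption cannot be dropped.

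**Index Terms.** Convex bilevel optimization, latent constraint, Lipschitz stability, semialgebraic functions.

## I. Introduction

Many learning and vision tasks are modeled by a convex energy with several minimizers, and a second energy is used to choose among them. This leads to the bilevel problem

$$
\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad x\in\mathcal X:=\arg\min\Psi,\qquad \Psi(x)=h(Ax)+\varphi(x),\tag{1}
$$

where $h$ is a strictly convex loss, $A$ is linear, and $\varphi$ is a convex regularizer.

Liu et al. [1] proposed Task-Oriented Latent Feasibility (TOLF) for this problem. TOLF computes a point $u$ with $d(u,\mathcal X)\le\delta$, discards $h$, and solves

$$
\min_x F(x)\quad\text{s.t.}\quad Ax=Au,\quad\varphi(x)\le\varphi(u).\tag{2}
$$

Their main result has two parts. If $\varphi$ is polyhedral, the accumulation points of solutions of (2), as $\delta\to0$, solve (1) [1, Theorem 2]. If, near a solution, $F$ is also Lipschitz and grows quadratically on $\mathcal X$, then nearby solutions of (2) have error at most $c_1\delta+c_2\sqrt\delta$ [1, Theorem 3].

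A finer analysis of (2) cannot remove these limitations. As Section V shows, the square root is attained under the hypotheses of [1]. With convex quadratic constraints the error can be $\delta^{2^{1-n}}$, and with a group lasso regularizer the solutions of (2) can converge to a wrong point.

In this work we keep the input $Au$ and change how it is used. We solve a few strongly convex problems, whose solutions depend stably on $Au$. For semialgebraic energies, these solutions lie close to an algebraic curve that ends at a bilevel solution. We recover the equation of the curve and read off its endpoint, without following the curve into the region where it becomes unstable. The contributions are as follows.

- The scheme converges for all closed convex $F$ and $\varphi$ (Theorem 1).
- For all semialgebraic $F$ and $\varphi$, it returns the minimum-norm solution of (1) with error $O(\delta)$ after $O(\log(1/\delta))$ inexact proximal steps (Theorem 2, the main result). It needs no formula for the energies. Theorem 3 extends the guarantee to energies involving $\exp$ and $\log$.
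- Three lower bounds show that the order $\delta$ is optimal and that the structural assumptions cannot be omitted (Theorem 4).

As in [1], the constants depend on the instance.

## II. Related Works

**Perturbation Analysis.** Square-root stability under quadratic growth is classical, as is Lipschitz stability under further second-order and qualification conditions [2]. If $F$ is piecewise linear-quadratic and $\varphi$ is polyhedral, Robinson's theorem [3] already gives error $O(\delta)$ for (2). For regularized least squares, Cui et al. [4] characterize single-valued Lipschitz stability when the conjugate of the regularizer is $C^2$-cone reducible. Yang, Yao and Zhang [5] allow multiple solutions and give sufficient conditions that cover $\ell_1$-type and structured piecewise linear-quadratic regularizers. These results ask when a solution map is Lipschitz. Theorem 2 also applies when the solution map is only Hölder continuous, or is discontinuous.

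**Convex Bilevel Optimization.** Value-function relaxations converge under compactness assumptions [6], and Theorem 1 is a qualitative statement of the same kind. Quantitative results for penalty and Tikhonov methods depend on a Hölderian error bound [7]. Song, Shi and Jiang [8] determine the sharp exponents of the regularization error. No error-bound exponent enters our rate.

**Algebraic Post-processing.** Bach [9] studies Richardson extrapolation in a regularization parameter. Homotopy endgames [10], [11] and reparametrizations of the central path [12] use fractional power series near a singular endpoint. We use an implicit equation instead, and we borrow three ideas:

- fitting a polynomial relation to a function, as in algebraic approximants [13];
- the good conditioning of a multiple root once its multiplicity is fixed [14], [15];
- accepting the first surviving hypothesis of a countable list [16].

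To our knowledge, a Lipschitz guarantee for all semialgebraic instances of (1) has not appeared before.

## III. Convex Bilevel Optimization with Inexact Feasibility

### A. Energy-based Latent Feasibility

The following assumption is in force throughout.

**Assumption 1.**

1. The function $h$ is closed, proper and convex. Its domain is open, and it is differentiable and strictly convex there.
2. We have $F=F_0\circ E$ and $\varphi=\varphi_0\circ B$, with $E,B$ linear and $F_0,\varphi_0$ closed, proper and convex. At some $\bar x\in\mathcal X$ we have $\partial\varphi(\bar x)=B^\top\partial\varphi_0(B\bar x)$.
3. Problem (1) has a solution at which $F$ and $\Psi$ are finite.

Item 2 does not restrict closed convex $F$ and $\varphi$, since $B=E=I$ is allowed. It lets sums and linear compositions be split into terms with simple proximal maps. The chain rule in it also holds whenever $\varphi_0$ is finite-valued.

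Put $\bar y=A\bar x$ and $\bar\varphi=\varphi(\bar x)$. The re-characterization of [1, Theorem 1] is

$$
\mathcal X=\{x: Ax=\bar y,\ \varphi(x)\le\bar\varphi\}.\tag{3}
$$

Strict convexity suffices for (3): if two minimizers had different images under $A$, their midpoint would have a smaller value of $\Psi$. Let $\mathcal S$ be the solution set of (1), and let $x^\dagger$ be its point of minimum norm.

Our scheme knows $A$, $B$, $E$ and the vector $y=Au$. It sees $F_0$ and $\varphi_0$ only through proximal maps.

**Definition 1.** The data are *$\delta$-accurate* if $\|y-\bar y\|\le\|A\|\delta$ and every proximal evaluation has an error of norm at most $\delta$. The errors may be adversarial.

The first condition holds whenever $d(u,\mathcal X)\le\delta$.

### B. Path Re-characterization and Optimization

Let $e[\phi](v)=\min_s\{\phi(s)+\frac12\|v-s\|^2\}$ be the Moreau envelope, whose minimizer is $\operatorname{prox}_\phi(v)$. For $t,\mu\in(0,1]$, let $x(t,\mu)$ be the unique minimizer of

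$$
J_{t,\mu}(x)=\tfrac12\|Ax-\bar y\|^2+e[t^2\varphi_0](Bx)+e[t^3F_0](Ex)+\tfrac{t^3\mu}{2}\|x\|^2 .\tag{4}
$$

Set $L=1+\|A\|^2+\|B\|^2+\|E\|^2$. Starting from $x^0=0$, and using the inexact data, iterate

$$
\begin{aligned}
x^{k+1}=x^k-\tfrac1L\big[&A^\top(Ax^k-y)+B^\top\big(Bx^k-\operatorname{prox}_{t^2\varphi_0}(Bx^k)\big)\\
&+E^\top\big(Ex^k-\operatorname{prox}_{t^3F_0}(Ex^k)\big)+t^3\mu x^k\big].
\end{aligned}\tag{5}
$$

The *sample* $\tilde x(t,\mu;\eta)$ is the result of $\lceil L(t^3\mu)^{-1}\log(1/\eta)\rceil$ steps.

A scalar example explains the next step. The function $\xi(\mu)=\xi_0+\sqrt\mu$ satisfies $P(\mu,\xi(\mu))=0$, where $P(\mu,z)=(z-\xi_0)^2-\mu$. An error $\delta$ in the coefficients of $P$ can move the roots of $P(0,\cdot)$ by $\sqrt\delta$. It moves the root of $\partial_zP(0,\cdot)$ by only $O(\delta)$. In general the degree and the multiplicity are unknown, so the algorithm searches for them and tests each candidate against a rough pilot estimate.

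**Algorithm 1.** The only parameter is an integer $K\ge2$. With $\omega(s)=1/(1+\log(1/s))$, put

$$
t_K=K^{-1/5},\qquad\mu_K=\omega(t_K),\qquad\varepsilon_K=\omega(\mu_K).\tag{6}
$$

1. Compute the pilot $\pi=\tilde x(t_K,\mu_K;t_K)$.
2. In stage $j=1,2,\dots$, run the following *trial* for all integers $1\le N,q,D\le j$ and $0\le m<D$, and for every coordinate $i$ not yet assigned.
   - **(a)** For $l=0,\dots,D^2$, put $\alpha_l=1/(q+l)$ and $v_l=[\tilde x(\alpha_l^N,\alpha_l;e^{-K})]_i$. Let $M$ be the matrix with rows $(\alpha_l^av_l^b)_{a,b\ge0,\ a+b\le D}$.
   - **(b)** Discard the trial if the two smallest eigenvalues of $M^\top M$, counted with multiplicity, differ by less than $1/j$. Otherwise take a unit eigenvector $(c_{ab})$ for the smallest one. Set $P(\mu,z)=\sum c_{ab}\mu^az^b$ and $p=\partial_z^mP(0,\cdot)$.
   - **(c)** If $p$ has a real root $z$ with $|z-\pi_i|\le\varepsilon_K$ and $|p'(z)|\ge1/j$, assign $\hat x_i=z$ for any one such root.
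3. Stop when all coordinates are assigned, when stage $K$ ends, or when Step 2 has used $K^2$ iterations of (5). Set $\hat x_i=\pi_i$ for unassigned coordinates and return $\hat x$.

## IV. Theoretical Investigations

We establish three properties.

- **Convergence (Theorem 1):** accumulation points of the output solve (1), for arbitrary convex energies.
- **Stability (Theorems 2 and 3):** the error is linear in $\delta$ for semialgebraic and, more generally, definable energies.
- **Optimality (Theorem 4):** this order cannot be improved, and it fails for larger classes.

All constants, including those in $O(\cdot)$ and $o(\cdot)$, depend only on the instance. They do not depend on $K$, on $\delta$, or on the errors in the data. The proofs are in the Appendix.

### A. Convergence Analysis

**Lemma 1.** *Let $\Gamma=\|A\|^2+\|B\|+\|E\|$. For $\delta$-accurate data and $\eta\in(0,1)$,*

$$
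\|\tilde x(t,\mu;\eta)-x(t,\mu)\|\le\eta\|x(t,\mu)\|+\frac{\Gamma\delta}{t^3\mu}.
$$

*In particular, if $\delta\le1/K$, then*

$$
\|\pi-x(t_K,\mu_K)\|\le t_K\big(\|x(t_K,\mu_K)\|+\Gamma\big).\tag{7}
$$

For $\mu\ge0$, let $\mathcal S_\mu=\arg\min_{\mathcal X}(F+\frac\mu2\|\cdot\|^2)$. Thus $\mathcal S_0=\mathcal S$, and for $\mu>0$ the set $\mathcal S_\mu$ is a single point $x_\mu$.

**Lemma 2.** *Fix $\bar\mu\in[0,1]$ and let $(t,\mu)\to(0,\bar\mu)$. Every accumulation point of $x(t,\mu)$ lies in $\mathcal S_{\bar\mu}$. If $\mathcal S_{\bar\mu}$ is bounded, then $d(x(t,\mu),\mathcal S_{\bar\mu})\to0$. Moreover, $x_\mu\to x^\dagger$ as $\mu\downarrow0$.*

**Theorem 1.** *Consider any sequence of runs of Algorithm 1 on $\delta$-accurate data, with $K\to\infty$ and $\delta\le1/K$.*

1. *Every accumulation point of $\hat x$ solves (1).*
2. *If $\mathcal S$ is bounded, for example if $F$ is coercive, then $d(\hat x,\mathcal S)\to0$.*

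These are the conclusions of [1, Theorem 2], with no polyhedrality or continuity assumption.

### B. Stability Analysis

A function is *semialgebraic* if its graph is a finite union of sets described by finitely many polynomial equations and inequalities. More generally, let $\mathcal R$ be an o-minimal expansion of the real field [17]. *Definable* means definable in $\mathcal R$ with arbitrary real parameters. For the real field itself, definable means semialgebraic.

**Definition 2.** A function $\omega:(0,1]\to(0,1]$ is *slow* for $\mathcal R$ if $\omega(s)\ge s$, $\omega(0+)=0$, and $\xi(s)=o(\omega(s))$ as $s\downarrow0$ for every definable $\xi$ with $\xi(0+)=0$.

Near $0$, a semialgebraic function either vanishes or is asymptotic to $cs^r$ with $c\ne0$ and $r\in\mathbb Q$ [18]. Hence the function $\omega$ of Algorithm 1 is slow for the real field.

**Lemma 3.** *Let $F_0,\varphi_0$ be definable, let $\omega$ in (6) be slow, and let $\delta\le1/K$. Then $\|\pi-x^\dagger\|=o(\varepsilon_K)$ as $K\to\infty$. In the semialgebraic case there is also an integer $N\ge1$ such that $x(\mu^N,\mu)\to x^\dagger$ as $\mu\downarrow0$.*

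In the next two statements, $F_0$ and $\varphi_0$ are semialgebraic and $\delta\le1/K$. The first says that a successful trial is accurate even if its parameters do not describe the true curve.

**Proposition 1.** *For every $j_0$ there are $C$ and $K_0$ such that, for $K\ge K_0$, each value assigned in stages $1,\dots,j_0$ satisfies $|\hat x_i-x_i^\dagger|\le C(\delta+e^{-K})$.*

**Proposition 2.** *There is $j_0$ such that, for all large $K$ and every coordinate $i$, some trial of stage $j_0$ passes both tests (b) and (c).*

Together they give the main result.

**Theorem 2 (Lipschitz stability).** *Let $F_0$ and $\varphi_0$ be semialgebraic. There are constants $C$ and $K_0$ such that, for every $K\ge K_0$ and all $\delta$-accurate data with $0\le\delta\le1/K$, Algorithm 1 returns a point with*

$$
\|\hat x-x^\dagger\|\le C(\delta+e^{-K}).
$$

*It uses at most $CK$ iterations of (5) and at most $C$ trials. In particular, for small $\delta>0$, every $K$ with $\log(1/\delta)\le K\le1/\delta$ gives*

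$$
d(\hat x,\mathcal S)\le 2C\delta,
$$

*and $K=\lceil\log(1/\delta)\rceil$ does so in $O(\log(1/\delta))$ iterations.*

The loss $h$ need not be semialgebraic. The admissible range of $K$ is wide, and $K$ can also be chosen with no knowledge of $\delta$.

**Corollary 1.** *Let $h$ be locally strongly convex, as in [1], and let the proximal maps be exact. For $u\notin\mathcal X$ near $\mathcal X$, take $K=\lceil\log(1/r)\rceil$, where*

$$
r=\|u-\operatorname{prox}_\varphi(u-A^\top\nabla h(Au))\|.
$$

*Then the conclusions of Theorem 1 hold as $d(u,\mathcal X)\to0$. If $\nabla h$ is locally Lipschitz and $F_0,\varphi_0$ are semialgebraic, then $\|\hat x-x^\dagger\|=O(d(u,\mathcal X))$.*

**Remark 1.** For $\delta=0$, Theorem 2 gives a linear rate in the number of proximal steps. It needs neither the KKT point of [1, Corollary 1] nor the special forms of [1, Remark 1]. If $\Psi$ is semialgebraic, one may take $A=0$ and $\varphi=\Psi$, and no preliminary lower-level solve is needed. The constants depend on the instance, so this is consistent with the dimension-free lower bounds of [19].

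Polynomial equations are no longer available when the energies contain $\exp$ or $\log$. The guarantee nevertheless survives.

**Theorem 3.** *Let $\mathcal R$ be an o-minimal expansion of the real field in a countable language, for example the real exponential field [20]. One can replace $\omega$ and Step 2 of Algorithm 1, in a way that depends only on $\mathcal R$ and $n$, so that Theorem 1 still holds and Theorem 2 holds for all definable $F_0,\varphi_0$.*

The modified scheme still sees the energies only through (5). Its trials run through a countable list of maps, which we do not claim to be computable.

### C. Optimality Analysis

A *rule* is any map that produces a point from $(u,\delta)$ and from exact, complete knowledge of $F$, $\varphi$ and $A$. Like (2), it does not see $h$. Its *error* is the distance from its output to $\mathcal S$.

**Theorem 4.** *In items 1 and 2, let $n=2$, $\varphi=0$, $Ax=x_2$ and $h(y)=\frac12(y-b)^2$.*

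1. *Let $F(x)=(x_1-x_2)^2$. For every rule there are $b$, $\delta_k\downarrow0$ and $u_k$ with $d(u_k,\mathcal X)\le\delta_k$ for which the error is at least $\delta_k/3$.*
2. *Let $\rho$ be positive with $\rho(\delta)=o(\sqrt\delta)$. There is a finite strongly convex $F$ with the following property. For every rule there are $b$, $\delta_k\downarrow0$ and $u_k$ with $d(u_k,\mathcal X)\le\delta_k$ for which the error is at least $k\rho(\delta_k)$.*
3. *Let $n=1$ and let $\Psi$ be constant. Consider a deterministic procedure that is given $\delta$ and sees $F$ only through $\delta$-accurate values of $\operatorname{prox}_{cF}$, $0<c\le1$. There are $\delta_k\downarrow0$, a convex $F$ equal to an entire function plus the indicator of $[-1,1]$, and $\delta_k$-accurate data, for which the error divided by $\delta_k$ tends to infinity.*

Item 1 shows that the order in Theorem 2 is optimal. The instances of item 2 satisfy all hypotheses of [1, Theorem 3], so the exponent $1/2$ cannot be improved by any rule under those hypotheses alone. Item 3 shows that Theorem 3 fails for the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions, whose language is uncountable. Each item produces one fixed instance, so it also excludes bounds with instance-dependent constants.

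**Remark 2.** A single output can satisfy both our bound and that of [1]. Suppose $d(u,\mathcal X)\le\delta$. Let $\mathcal W$ be the closure of the union of the solution sets of (2), with $u$ replaced by all $u'$ such that $\|u'-u\|\le\delta$. By (3), $x^\dagger\in\mathcal W$. Moving $\hat x$ to a nearest point of $\mathcal W$ therefore at most doubles $\|\hat x-x^\dagger\|$. Under the hypotheses of [1, Theorem 3], its local bound applies to the new point with $2\delta$ in place of $\delta$. This extra step is not included in our iteration count.

## V. Applications

### A. Latent Constraints

The imaging models of [1] use anisotropic total variation, which is polyhedral. Theorem 2 also admits isotropic total variation, group norms, the nuclear and spectral norms, and second-order-cone or semidefinite constraints. These may appear at either level, and strict complementarity is not needed. Theorem 3 adds logistic and Poisson losses, entropy, log-sum-exp, and $\ell_p$ norms with any real $p\ge1$.

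### B. Comparison with TOLF

The following instances are semialgebraic and satisfy Assumption 1. Algorithm 1 therefore has error $O(\delta)$ on each.

**Square-root loss.** Take $\varphi=0$, $Ax=x_2$, $h(y)=y^2/2$ and $F(x)=\max\{x_1^2,|x_2|\}$. The hypotheses of [1, Theorem 3] hold and $\mathcal S=\{0\}$. For $u=(0,\delta)$, the point $(\sqrt\delta,\delta)$ solves (2).

**Arbitrarily small exponents.** We use a standard chain from the theory of error bounds, cf. [21]. Let $\varphi$ be the indicator of $\{x:x_{i+1}^2\le x_i,\ 1\le i<n\}$. Take $Ax=x_1$, $h(y)=y^2/2$ and $F(x)=-x_n$, so that $\mathcal X=\{0\}$. For $u=(\delta,0,\dots,0)$, the solution of (2) has $x_n=\delta^{2^{1-n}}$. Minimizing $F$ over $\{\Psi\le\Psi(u)\}$ gives the same point.

**A wrong limit for the group lasso.** Take

$$
\varphi(x)=\sqrt{x_1^2+x_2^2}+|x_3|,\quad Ax=(x_1+x_3,x_2),\quad h(y)=\tfrac12\|y-b\|^2,\quad b=(2,0),
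$$

and $F(x)=\|x\|^2$. We have $\varphi(x)\ge\|Ax\|$, with equality exactly when $(x_1,x_2)$ and $(x_3,0)$ lie on a common ray. Hence $\mathcal X=\{(a,0,1-a):0\le a\le1\}$ and $x^\dagger=(\frac12,0,\frac12)$. For $u=(1,\delta,0)$, the equality case shows that $u$ is the only feasible point of (2). So TOLF converges to $(1,0,0)\notin\mathcal S$.

This $u$ is also the exact, unique solution for the nearby datum $b'=Au+Au/\|Au\|$. One input is thus consistent with two instances whose solutions stay far apart. Consequently no rule can have constants that are uniform in $h$.

## VI. Conclusion and Future Work

One lower-level solution with error $\delta$ determines a solution of a semialgebraic convex bilevel problem to error $O(\delta)$. This order is optimal, and logarithmically many inexact proximal steps achieve it.

The result is asymptotic. The degree $D$ may be exponential in the dimension, $C$ and $K_0$ may be very large, and arithmetic other than the proximal maps is taken to be exact. We make no claim about performance at imaging scale. Useful bounds on these constants for specific regularizers, and an effective version of Theorem 3, remain open.

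## Appendix

### A. Proof of Lemma 1

The gradient of $e[\phi]$ is $I-\operatorname{prox}_\phi$, which is $1$-Lipschitz. So $J_{t,\mu}$ has an $L$-Lipschitz gradient and is $\kappa$-strongly convex, with $\kappa=t^3\mu$. Hence $I-\nabla J_{t,\mu}/L$ is a contraction with factor $1-\kappa/L$. The bracket in (5) differs from $\nabla J_{t,\mu}(x^k)$ by at most $\Gamma\delta$. By induction,

$$
\|x^k-x(t,\mu)\|\le(1-\kappa/L)^k\|x(t,\mu)\|+\Gamma\delta/\kappa ,
$$

which gives the first claim. For (7), use $\mu_K\ge t_K$ and $\delta\le t_K^5$. ∎

### B. Proof of Lemma 2

For $w=(x,s,z)$, define $R(w)\ge0$ and $H_{t,\mu}(w)$ by

$$
R(w)^2=\|Ax-\bar y\|^2+\|Bx-s\|^2+\|Ex-z\|^2,
$$

$$
H_{t,\mu}(w)=\tfrac12R(w)^2+t^2(\varphi_0(s)-\bar\varphi)+t^3\big(F_0(z)+\tfrac\mu2\|x\|^2\big).
$$

The minimizer $w(t,\mu)$ of this convex function has components $x=x(t,\mu)$, $s=\operatorname{prox}_{t^2\varphi_0}(Bx)$ and $z=\operatorname{prox}_{t^3F_0}(Ex)$.

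Let $\lambda=\nabla h(\bar y)$. Optimality of $\bar x$ and Assumption 1 give $\nu\in\partial\varphi_0(B\bar x)$ with $B^\top\nu=-A^\top\lambda$. With $G=\|(\lambda,\nu)\|$, we get

$$
\varphi_0(s)-\bar\varphi\ge\langle\nu,s-Bx\rangle-\langle\lambda,Ax-\bar y\rangle\ge-GR(w).
$$

Therefore

$$
\tfrac12R(w)^2+t^2(\varphi_0(s)-\bar\varphi)\ge-\tfrac12G^2t^4.\tag{8}
$$

Let $W=\{(x,Bx,Ex):x\in\mathcal S_{\bar\mu}\}$ and fix $w^*\in W$. Let $v^*$ be the minimum of $F+\frac{\bar\mu}2\|\cdot\|^2$ on $\mathcal X$. Along any sequence $(t,\mu)\to(0,\bar\mu)$ we have $H_{t,\mu}(w^*)=t^3(v^*+o(1))$.

*Claim.* If points $w$ satisfy $H_{t,\mu}(w)\le H_{t,\mu}(w^*)$ along such a sequence and converge, their limit lies in $W$.

Indeed, (8) gives $F_0(z)+\frac\mu2\|x\|^2\le v^*+o(1)$. Since $F_0$ and $\varphi_0$ are bounded below on bounded sets, we also have $R(w)\to0$ and $\varphi_0(s)\le\bar\varphi+O(t)$. Lower semicontinuity and (3) prove the claim.

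For a closed proper convex $\phi$, the maps $\operatorname{prox}_{c\phi}$ with $0<c\le1$ are uniformly bounded on bounded sets. So $w(t,\mu)$ is bounded along any sequence on which $x(t,\mu)$ converges, and the claim gives the first assertion.

Now let $\mathcal S_{\bar\mu}$ be bounded, so that $W$ is compact. Suppose $d(w(t,\mu),W)>\epsilon>0$ along a sequence. On each segment from $w^*$ to $w(t,\mu)$, choose a point at distance exactly $\epsilon$ from $W$. These points are bounded, and by convexity they satisfy the inequality of the claim. A convergent subsequence contradicts the claim.

Finally, $F(x^\dagger)\le F(x_\mu)$ and $F(x_\mu)+\frac\mu2\|x_\mu\|^2\le F(x^\dagger)+\frac\mu2\|x^\dagger\|^2$. Hence $\|x_\mu\|\le\|x^\dagger\|$ and $F(x_\mu)\to F(x^\dagger)$. Every accumulation point of $x_\mu$ is then a solution of norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. ∎

### C. Proof of Theorem 1

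By construction, $\|\hat x-\pi\|\le\sqrt n\,\varepsilon_K\to0$. Suppose that $\hat x$ converges along a subsequence. By (7), $(1-t_K)\|x(t_K,\mu_K)\|\le\|\pi\|+t_K\Gamma$. So $x(t_K,\mu_K)$ is bounded along that subsequence and, by (7) again, has the same limit. Lemma 2 with $\bar\mu=0$ puts the limit in $\mathcal S$.

If $\mathcal S$ is bounded, Lemma 2 gives $d(x(t_K,\mu_K),\mathcal S)\to0$. Then (7) gives item 2. ∎

### D. Proof of Lemma 3

By (3) and (4), the maps $x(t,\mu)$ and $x_\mu$ are definable, because $h$ enters only through the parameters $\bar y$ and $\bar\varphi$. Put

$$
\beta(\mu)=\tfrac12\sup\{b\in(0,\mu]:\ \|x(t,\mu)-x_\mu\|\le\mu\ \text{ for all }t\in(0,b]\}.
$$

This function is definable, is positive by Lemma 2, and tends to $0$ as $\mu\downarrow0$. A definable function of one variable is piecewise continuous and piecewise constant or strictly monotone [17, Chapter 3]. So $\beta$ is continuous and strictly increasing near $0$.

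Its inverse is definable and tends to $0$. For large $K$, slowness gives $\beta^{-1}(t_K)\le\omega(t_K)=\mu_K$, that is, $t_K\le\beta(\mu_K)$. Together with (7) and $t_K\le\mu_K$, this yields

$$
\|\pi-x^\dagger\|\le C\mu_K+\|x_{\mu_K}-x^\dagger\|.
$$

The right side is a definable function of $\mu_K$ that tends to $0$. It is therefore $o(\omega(\mu_K))=o(\varepsilon_K)$.

In the semialgebraic case, $\beta(\mu)\ge\mu^N$ near $0$ for some $N$. Then $\|x(\mu^N,\mu)-x_\mu\|\le\mu$ for small $\mu$, which proves the last assertion. ∎

### E. Proof of Proposition 1

We use the Weyl and Davis–Kahan bounds [22]. If two symmetric matrices differ by $\epsilon$ in operator norm, their ordered eigenvalues differ by at most $\epsilon$. If the smallest eigenvalue of the first is simple with gap $\gamma$, then unit eigenvectors for the two smallest eigenvalues, one from each matrix, differ by at most $2^{3/2}\epsilon/\gamma$ after a choice of sign.

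Put $\Delta=\delta+e^{-K}\le2/K$. Stages $1,\dots,j_0$ involve finitely many tuples $(i,N,q,D,m)$, so it suffices to treat one. Let $\bar M$ be the matrix of step (a), formed with the exact values $[x(\alpha_l^N,\alpha_l)]_i$. The nodes are fixed, so Lemma 1 gives

$$
M^\top M=\bar M^\top\bar M+O(\Delta).\tag{9}
$$

If the smallest eigenvalue of $\bar M^\top\bar M$ is multiple, the computed gap is $O(\Delta)$. For large $K$ this is less than $1/j_0$, and the trial is discarded.

Otherwise, a unit eigenvector for that eigenvalue defines a polynomial $\bar p$ as in step (b). It does not depend on $K$ or on the errors. The sign of $p$ does not affect step (c), so we may assume

$$
p=\bar p+O(\Delta)\quad\text{coefficientwise}.\tag{10}
$$

Let $z$ be an accepted root. For large $K$, Lemma 3 gives $|z-x_i^\dagger|\le2\varepsilon_K\to0$. By (10),

$$
|\bar p(z)|=O(\Delta),\qquad|\bar p'(z)|\ge1/j_0-O(\Delta).
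$$

If $\bar p(x_i^\dagger)\ne0$, the first relation is impossible for large $K$, and no root is accepted. If $\bar p(x_i^\dagger)=0$, the second relation shows that $|\bar p'|\ge1/(2j_0)$ between $z$ and $x_i^\dagger$ for large $K$. The mean value theorem then gives $|z-x_i^\dagger|\le2j_0|\bar p(z)|=O(\Delta)$. ∎

### F. Proof of Proposition 2

Fix $i$, take $N$ from Lemma 3, and put $\xi(\mu)=[x(\mu^N,\mu)]_i$. The graph of $\xi$ is semialgebraic with empty interior, so some nonzero real polynomial vanishes on it. For each irreducible factor $Q$ of that polynomial, the set $\{\mu:Q(\mu,\xi(\mu))=0\}$ is a finite union of points and intervals. These sets cover $(0,1]$. Hence there are an irreducible $\bar P\in\mathbb R[\mu,z]$ and an integer $q\ge1$ such that

$$
\bar P(\mu,\xi(\mu))=0\qquad(0<\mu\le1/q).\tag{11}
$$

Let $D=\deg\bar P$, and normalize the coefficient vector of $\bar P$ to unit length.

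Form $\bar M$ for $(i,N,q,D)$ as above. A nonzero vector in its kernel is a polynomial of degree at most $D$ with $D^2+1$ distinct zeros in common with $\bar P$. By Bézout's theorem, two coprime polynomials in two variables of degree at most $D$ have at most $D^2$ common zeros. As $\bar P$ is irreducible of degree $D$, the kernel is exactly $\mathbb R\bar P$. So $0$ is a simple eigenvalue of $\bar M^\top\bar M$, with some gap $\gamma_1>0$.

The polynomial $\bar P(0,\cdot)$ is not identically zero. Otherwise $\mu$ would divide $\bar P$, irreducibility would force $\bar P=\pm\mu$, and (11) would fail. Letting $\mu\downarrow0$ in (11) shows that $x_i^\dagger$ is a root of $\bar P(0,\cdot)$. Let its multiplicity be $m+1\le D$. Then $\bar p=\partial_z^m\bar P(0,\cdot)$ satisfies

$$
\bar p(x_i^\dagger)=0,\qquad\gamma_2:=|\bar p'(x_i^\dagger)|>0.
$$

Let $K$ be large. By (9), the computed gap is at least $\gamma_1/2$. By (10) and the implicit function theorem, $p$ has a real root $z=x_i^\dagger+O(\Delta)$ with $|p'(z)|\ge\gamma_2/2$. Since $\Delta\le2/K$ and $\varepsilon_K\ge K^{-1/5}$, Lemma 3 gives $|z-\pi_i|=o(\varepsilon_K)$.

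The trial therefore passes at every stage $j\ge\max\{N,q,D,2/\gamma_1,2/\gamma_2\}$. Choose $j_0$ at least this large for all $i$. ∎

### G. Proof of Theorem 2

Take $j_0$ from Proposition 2. Stages $1,\dots,j_0$ contain a bounded number of trials and use a fixed finite set of pairs $(t,\mu)$. Each sample takes $\lceil LK/(t^3\mu)\rceil=O(K)$ iterations. So, for large $K$, the limits of Step 3 do not interrupt these stages.

By Proposition 2, every coordinate is assigned by the end of stage $j_0$. Proposition 1 gives the error bound. The pilot takes at most $\lceil Lt_K^{-4}\log(1/t_K)\rceil=O(K^{4/5}\log K)$ further iterations. ∎

### H. Proof of Corollary 1

Let $x'$ be the point of $\mathcal X$ nearest to $u$, and put $d=\|u-x'\|$. Let $u^+$ be the proximal point in the definition of $r$, and let $g=A^\top(\nabla h(Au)-\nabla h(\bar y))$.

The fixed points of the proximal gradient map are the points of $\mathcal X$. Hence $0<r\le2d+\|g\|$, and $r\to0$ as $d\to0$. Monotonicity of $\partial\varphi$ gives $\langle u-u^+-g,\,u^+-x'\rangle\ge0$. By local strong convexity, there is $c>0$ such that, for small $d$,

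$$
c\|Au-\bar y\|^2\le\langle g,u-x'\rangle\le r(\|g\|+d).
$$

The data are thus $\delta$-accurate for some $\delta\le d$ with $\delta=O(\sqrt r)$. In particular $\delta\le1/K$ for small $d$, and Theorem 1 applies. If $\nabla h$ is locally Lipschitz, then $e^{-K}\le r=O(d)$, and Theorem 2 gives the rate. ∎

### I. Proof of Theorem 3

For $Z\subseteq\mathbb R$, let $\operatorname{dcl}Z$ be the set of reals definable with parameters from $Z$. We use the following standard facts [17, Chapters 3 and 7], [23, Section 1].

- The operator $\operatorname{dcl}$ is transitive, and each element of $\operatorname{dcl}Z$ is definable from a finite subset of $Z$.
- Every finite tuple is definable from $Z$ together with a subtuple $\theta$ that is *generic* over $Z$. This means that every $Z$-definable set containing $\theta$ is a neighborhood of $\theta$.
- Finitely many $Z$-definable sets and functions admit a $Z$-definable $C^1$ cell decomposition.

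*Step 1: a normal form.* Let $\xi:(0,1]\to\mathbb R$ be definable and let $Z\subseteq\mathbb R$. Write $\xi=g(\theta,\cdot)$, where $g(\vartheta,s)$ is $Z$-definable and $\theta$ is generic over $Z$. Choose a $Z$-definable cell decomposition, compatible with $\{0<s\le1\}$, such that $g$ is $C^1$ on each open cell of its domain and each $\partial g/\partial\vartheta_a$ has constant sign there, possibly zero.

The base cell containing $\theta$ is open. The cell over it just above $s=0$ contains $U\times(0,\tau)$, for some open box $U\ni\theta$ and some $\tau>0$. If $\theta$ is empty, then $\xi$ is $Z$-definable and the conclusions about $\xi$ in Steps 2 and 3 are immediate.

*Step 2: a slow function exists.* Take $Z=\varnothing$ and suppose $\xi(0+)=0$. By genericity we may shrink $U$ so that $g(\vartheta,0+)=0$ for all $\vartheta\in U$. On $U\times(0,\tau)$, the function $g$ is monotone in each $\vartheta_a$, in a fixed direction. So some rational $\vartheta\in U$ satisfies $\xi\le g(\vartheta,\cdot)$ on $(0,\tau)$. This majorant is definable without parameters.

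The language is countable, so the parameter-free definable functions that tend to $0$ can be listed as $g_1,g_2,\dots$. Choose a strictly decreasing sequence $0<s_k\le1/k$ with $g_1,\dots,g_k\le1/k$ on $(0,s_k]$. Put $\omega=1/k$ on $(s_{k+1},s_k]$ and $\omega=1$ on $(s_1,1]$. Every definable function tending to $0$ is at most $\omega$ near $0$. Applying this to $\sqrt{|\xi|}$ shows that $\omega$ is slow.

*Step 3: samples determine limits.* Take $Z=\xi(\mathbb Q\cap(0,1])$ and a rational $s\in(0,\tau)$. The set $\{\vartheta:g(\vartheta,s)=\xi(s)\}$ is $Z$-definable and contains $\theta$, so it is a neighborhood of $\theta$. Hence $\partial_\vartheta g(\theta,s)=0$. The signs are constant, so $\partial_\vartheta g=0$ on $U\times(0,\tau)$.

Thus $\xi=g(\vartheta,\cdot)$ near $0$ for a rational $\vartheta\in U$. If $\xi(0+)$ is finite, it therefore belongs to $\operatorname{dcl}Z$.

Apply this to the coordinates of $t\mapsto x(t,\mu)$ for each rational $\mu$, and then to those of $\mu\mapsto x_\mu$. By Lemma 2 and transitivity, $x^\dagger$ is definable from a finite tuple $c$ of numbers $[x(t,\mu)]_i$ with $t,\mu$ rational. After passing to a subtuple, $c$ is generic over $\varnothing$.

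So $x^\dagger=G(c)$ for a map $G$ that is definable without parameters and, by genericity, is $C^1$ near $c$. Composing $G$ with the projection onto a small rational box around $c$ makes it globally Lipschitz. If $c$ is empty, $G$ is constant.

*Step 4: the scheme.* List all pairs $(I_j,G_j)$ in which $I_j$ is a finite list of triples $(t,\mu,i)$ with $t,\mu\in\mathbb Q\cap(0,1]$, and $G_j:\mathbb R^{I_j}\to\mathbb R^n$ is Lipschitz and definable without parameters. There are countably many such pairs.

Use the function $\omega$ of Step 2 in (6). In stage $j$, evaluate $G_j$ on the samples $[\tilde x(t,\mu;e^{-K})]_i$ listed in $I_j$. Return the result if it lies within $\varepsilon_K$ of $\pi$. Keep the stopping limits of Algorithm 1, and return $\pi$ if they are reached. The proof of Theorem 1 is unchanged.

Let $a_j$ be the value of $G_j$ on the exact samples. By Step 3, $a_{j_0}=x^\dagger$ for some $j_0$. For $j\le j_0$, Lemma 1 shows that the computed value is $a_j+O(\delta+e^{-K})$. By Lemma 3, for large $K$ this value is rejected if $a_j\ne x^\dagger$ and accepted if $a_j=x^\dagger$. This proves the error bound. The iteration count follows as in Theorem 2. ∎

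### J. Proof of Theorem 4

*Items 1 and 2.* Let $r_k,s_k>0$ satisfy $r_{k+1}\le r_k/4$ and $s_{k+1}\le s_k/4$. For a finite or infinite sequence $\sigma$ of signs $\pm1$, put

$$
b_\sigma=\sum_k\sigma_kr_k,\qquad a_\sigma=\sum_k\sigma_ks_k.
$$

Suppose that $a_\sigma$ is the unique minimizer of $F(\cdot,b_\sigma)$ for every infinite $\sigma$.

Given a rule, we choose the signs in order. Let $w$ consist of the first $k-1$ signs. Give the rule $u_k=(0,b_w)$ and $\delta_k=2r_k$. Set $\sigma_k=-1$ if the first coordinate of its output is at least $a_w$, and $\sigma_k=1$ otherwise.

Take $b=b_\sigma$ for the resulting sequence. Then $d(u_k,\mathcal X)\le\frac43r_k\le\delta_k$ and $\sigma_k(a_\sigma-a_w)\ge\frac23s_k$. So the $k$th error is at least $\frac23s_k$. The choice $r_k=s_k=4^{-k}$ proves item 1.

For item 2, put $s_k=2^{-k}\sqrt{r_k}$, and let $r_k$ decrease so fast that $k\rho(2r_k)\le\frac23s_k$. It remains to construct $F$. Define

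$$
v(y)=3\sum_{k\ge1}4^{-k}\sum_{|w|=k-1}|y-b_w|,\qquad
g_\sigma=3\sum_{k\ge1}4^{-k}\sum_{|w|=k-1}\operatorname{sign}(b_\sigma-b_w).
$$

Both series converge, and $g_\sigma$ is bounded uniformly in $\sigma$.

Let $\sigma$ and $\sigma'$ first differ at position $k$, and let $w$ be their common prefix. Then $b_\sigma$ and $b_{\sigma'}$ lie on opposite sides of $b_w$, each at distance at least $\frac23r_k$. Every term of $v$ contributes nonnegatively to the left side of the next inequality. Keeping only the term of $w$ gives

$$
v(b_{\sigma'})-v(b_\sigma)-g_\sigma(b_{\sigma'}-b_\sigma)\ge6\cdot4^{-k}|b_{\sigma'}-b_w|\ge4s_k^2\ge\tfrac12(a_{\sigma'}-a_\sigma)^2,\tag{12}
$$

where the last step uses $|a_{\sigma'}-a_\sigma|\le\frac83s_k$. Now set

$$
F(x)=\tfrac12x_2^2+\sup_{\sigma\in\{\pm1\}^{\mathbb N}}\Big\{v(b_\sigma)+g_\sigma(x_2-b_\sigma)+\tfrac12(x_1-a_\sigma)^2\Big\}.
$$

This function is finite and $1$-strongly convex. By (12), the supremum at $(a_{\sigma'},b_{\sigma'})$ equals $v(b_{\sigma'})$. At $(x_1,b_{\sigma'})$ it is at least $v(b_{\sigma'})+\frac12(x_1-a_{\sigma'})^2$. So $a_{\sigma'}$ is the unique minimizer of $F(\cdot,b_{\sigma'})$, as required.

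*Item 3.* Let $s_k=e^{-k^3}/10$ and $g_0(x)=x$. Given $g_{k-1}$ with real zero $a_{k-1}$, and a sign $\sigma_k$ chosen below, put

$$
\chi_k(x)=e^{-k^2(x-a_{k-1})^2},\qquad g_k=g_{k-1}-\sigma_ks_k\chi_k.
$$

On $\mathbb R$ we have $|\chi_k'|\le k$, and $\sum_k ks_k<\frac12$. So each $g_k$, and the limit $g$, has derivative in $[\frac12,\frac32]$ and a unique real zero, which lies in $(-1,1)$. The function $g$ is entire, because $|\chi_k(z)|\le e^{k^2(\operatorname{Im}z)^2}$ for complex $z$.

Let $F_k$ and $F$ be primitives of $g_k^3$ and $g^3$, plus the indicator of $[-1,1]$. They are convex, and the zero $a$ of $g$ is the unique minimizer of $F$. On $\mathbb R$,

$$
|g_k^3-g_{k-1}^3|\le3s_k\chi_k(|g_{k-1}|+s_k)^2\le6s_k\chi_k\Big(\tfrac94(x-a_{k-1})^2+s_k^2\Big)\le\frac{11s_k}{k^2}.
$$

Summing over the indices from $k$ on gives $|g^3-g_{k-1}^3|\le\delta_k:=12s_k/k^2$.

If $z=\operatorname{prox}_{cF_{k-1}}(v)$, then $z=\operatorname{prox}_{cF}\big(v+c\,(g^3-g_{k-1}^3)(z)\big)$. Proximal maps are nonexpansive. So, for $c\le1$, exact proximal values of $F_{k-1}$ are $\delta_k$-accurate values for $F$, whatever the signs $\sigma_k,\sigma_{k+1},\dots$ are.

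Run the procedure with $\delta_k$ and these values. Set $\sigma_k=-1$ if its output is at least $a_{k-1}$, and $\sigma_k=1$ otherwise. We have $\sigma_kg(a_{k-1})\le-s_k/2$ and $g'\le\frac32$, so $\sigma_k(a-a_{k-1})\ge s_k/3$. The error is therefore at least $s_k/3=k^2\delta_k/36$. ∎
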